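# APPROXIMATING THE CUTTING STOCK PROBLEM WITH MANY STOCK SIZES IN TWO, THREE AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Boxes of $m$ types, $N$ pieces in all, are to be cut from stock boxes of arbitrarily many sizes and costs, in a fixed dimension $d$. Greedy column generation approximates this problem within a factor $O(\log N)$. We determine, up to constant factors, the worst-case gap between the covering formulation (with patterns not exceeding the demands) and its linear relaxation. The gap is constant for $d\le2$, of order $\log\log\min(m,\log N)$ for $d=3$, and of order $\log m$ for $d\ge4$. A deterministic polynomial algorithm attains these ratios. For data written in binary, no polynomial algorithm has ratio $o(\log\log m)$ for $d=3$, or $o(\log m/\log\log m)$ for $d\ge4$, unless NP has randomized quasi-polynomial algorithms.*

**Keywords:** cutting stock; covering problems; column generation; approximation algorithms; integrality gap.

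## 1. INTRODUCTION

In the $d$-dimensional cutting stock problem we are given $m$ types of boxes, the *finals*, and any number of types of stock boxes, the *raws*. Final $i$ has sides $w_{i1},\dots,w_{id}$ and demand $b_i$. Raw $r$ has sides $W_{r1},\dots,W_{rd}$ and cost $c_r$, and its supply is unlimited. All data are positive integers written in binary. Final $i$ *fits* raw $r$ if $w_{il}\le W_{rl}$ for all $l$, and we assume that each final fits some raw.

A *pattern* $j$ is a placement, without overlap or rotation, of $a_{ij}\le b_i$ copies of each final $i$ in one raw $r(j)$. The model of Gilmore and Gomory [13] is

$$
\begin{array}{ll}
\text{minimize}&\sum_j c_{r(j)}x_j\\
\text{s.t.}&Ax\ge b,\quad x\ge0\text{ integer.}
\end{array}\qquad (P)
$$

We denote its value by $z^*$ and the value of its linear relaxation by $z_{LP}$, and we put $N=\sum_i b_i$. The dimension is fixed, and constants may depend on it. The symbol $\log$ denotes the binary logarithm.

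Crama and van de Klundert [9] showed that an integer covering problem with implicit columns can be approximated within $2\alpha H(A_{\max})$ by $O(m)$ calls to an $\alpha$-approximate column generator. Here $A_{\max}$ is the largest column sum and $H$ is the harmonic function. Their first application is one-dimensional cutting stock with a cost for each raw. Their method gives the ratio $O(\log N)$ in every fixed dimension (*see* Section 5). For general covering problems a logarithm cannot be avoided (Lund and Yannakakis [15]). We ask whether it can be avoided for cutting stock.

Constant ratios are known when there is only one raw (*see* Caprara [4]), and for $d=1$ there is an asymptotic approximation scheme with arbitrary raws (Epstein and Levin [11]). In higher dimensions the raws may have incomparable shapes, and choosing among them becomes the main difficulty. Pisinger and Sigurd [18] solve the two-dimensional problem by branch-and-price. For the related vector packing problem, Patt-Shamir and Rawitz [17] obtain a constant ratio when the number of raws is logarithmic, so that all subsets of raws can be tried. We know of no earlier sublogarithmic ratio for $d\ge2$ with an unrestricted list of raws.

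The answer changes twice as the dimension grows. Define

$$
\rho_d(m,N)=\begin{cases}1&\text{if } d\le2,\\ \log\log\big(4+\min(m,\log N)\big)&\text{if } d=3,\\ \log 2m&\text{if } d\ge4.\end{cases}
$$

In Section 2 we compute, in deterministic polynomial time, a solution of cost $O(\rho_d)\,z_{LP}$ (Theorem 1). In Section 3 we show that $z^*/z_{LP}$ can be of order $\rho_d$, for all $m\le N$ (Theorem 2). Thus three is the only dimension in which large demands change the order of the gap: it is $\log\log\log m$ for unit demands and $\log\log m$ for arbitrary demands.

In Section 4 we consider algorithms that need not use the relaxation. Under standard assumptions on quasi-polynomial time, the ratio $O(\log\log m)$ is best possible for $d=3$, and the ratio $O(\log m)$ is within a factor $O(\log\log m)$ of best possible for $d\ge4$ (Theorem 3). Section 5 treats greedy column generation, rotations, guillotine cuts and vector packing.

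The algorithm uses the filtering of Lin and Vitter [14] and the sampling with repairs of Varadarajan [21] and Chan, Grant, Könemann and Sharpe [6]. As in Bansal and Pruhs [3], a side condition is viewed as an extra coordinate; here it is the price per unit of volume. For $d=3$ this gives four coordinates, which in general force a logarithmic gap (Pach and Tardos [16]). Lemmas 5 and 6 get past this obstacle by using the relation between the price, the cost and the three sides.

The lower bounds pass through covering and hitting problems for rectangles in the plane. Chan and Grant [5] showed these problems to be APX-hard, and Elbassioni, Gajjala and Ray [10] excluded constant ratios for hitting boxes in $\mathbb R^3$ unless P = NP. We need quantitative planar statements, and prove them in full.

## 2. THE THINNING ALGORITHM AND ITS WORST-CASE RATIO

The *load* of final $i$ on raw $r$ is $\lambda_{ir}=b_i\operatorname{vol}(i)/\operatorname{vol}(r)$. Consider the linear program

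$$
\begin{array}{ll}
\text{minimize}&\sum_r c_ry_r+\sum_{i,r}c_r\lambda_{ir}f_{ir}\\
\text{s.t.}&\sum_r f_{ir}=1,\quad 0\le f_{ir}\le y_r,\quad f_{ir}=0\text{ unless $i$ fits $r$.}
\end{array}\qquad(P')
$$

Let $(y,f)$ be an optimal solution and $F$ its value. The *budget* of final $i$ and its set of *eligible* raws are

$$
\theta_i=\frac Fm+2\sum_r c_r\lambda_{ir}f_{ir},\qquad E_i=\{r: i\text{ fits }r,\ c_r\lambda_{ir}\le\theta_i\}.
$$

The algorithm *opens* raws until each $E_i$ contains an open raw. Final $i$ is *active* as long as $E_i$ contains none. A *pool of depth $k$* is a multiset $X$ of raws with $|X\cap E_i|\ge k$ for all active $i$. Copies of a raw count as distinct elements, and $c(X)$ is their total cost.

ALGORITHM 1: Thinning

1. Solve $(P')$ and compute the sets $E_i$.
2. Build a pool of depth $m$ (Lemma 2).
3. Thin the pool, opening some raws on the way, until its depth is $O(\rho_d)$ (Lemma 3).
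4. Open all raws left in the pool. Assign each final to an open eligible raw and cut the pieces (Lemma 1).

THEOREM 1: *For fixed $d$, Algorithm 1 runs in deterministic polynomial time and returns a solution of $(P)$ of cost $O(\rho_d(m,N))\,z_{LP}$.*

The solution is given as a list of nested cuts with multiplicities, so its size is polynomial even when $N$ is exponential.

*Proof of Theorem 1:* We begin with four lemmas valid in every dimension. The first is the usual packing in layers (*cf.* [4]).

LEMMA 1: *Pieces that all fit raw $r$ and have total volume $\lambda\operatorname{vol}(r)$ can be cut, in polynomial time, from at most $7^d(\lambda+1)$ copies of $r$.*

*Proof:* Scale $r$ to the unit cube. For $d=1$, Next Fit uses at most $2\lambda+1$ copies.

For $d>1$, sort the pieces by nonincreasing height (last side). Split them into consecutive groups, closing a group when the total volume of its $(d-1)$-dimensional bases reaches 1. That volume is less than 2. By induction, each group can be placed in $3\cdot7^{d-1}$ layers as high as its first piece. The height of any group but the first is at most the volume of the preceding group. Hence the layers have total height at most $3\cdot7^{d-1}(\lambda+1)$. Next Fit stacks them in at most $6\cdot7^{d-1}(\lambda+1)+1$ copies.

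With $p$ types of pieces there are only $O(p)$ different groups, and their multiplicities are found by division. The same holds for Next Fit. So the construction is polynomial for fixed $d$. ■

LEMMA 2: *We have $F\le2z_{LP}$ and $\sum_i\theta_i\le3F$. After opening raws of total cost at most $6F$, one can find a pool $X$ of depth $m$ with $c(X)\le8mF$. It consists of at most $2m$ copies of each of at most $m$ raws, and*

$$
c_r>2\theta_i\quad(i\text{ active},\ r\in E_i),\qquad 2F/m<c_r\le4F\quad(r\in X).\tag{1}
$$

*Proof:* Given a fractional solution $x$ of $(P)$, put

$$\bar y_r=\sum_{r(j)=r}x_j,\qquad \bar f_{ir}=\sum_{r(j)=r}a_{ij}x_j/b_i.$$

Then $\bar f_{ir}\le\bar y_r$ because $a_{ij}\le b_i$, and $\sum_i\lambda_{ir}\bar f_{ir}\le\bar y_r$ by comparing volumes. Decreasing $\bar f$ until $\sum_r\bar f_{ir}=1$ shows that $F\le2z_{LP}$. The bound on $\sum_i\theta_i$ is immediate.

For each $i$ such that $E_i$ contains a raw of cost at most $2\theta_i$, open one such raw. This costs at most $6F$.

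By Markov's inequality, $y(E_i)\ge\sum_{r\in E_i}f_{ir}\ge1/2$. The raws of cost above $4F$ have total $y$-value at most $1/4$; discard them. On the remaining raws, $4y$ is feasible for

$$\min\{cy':\ y'\ge0,\ y'(E_i)\ge1\text{ for active }i\}.$$

A basic optimal solution $y'$ has cost at most $4F$ and at most $m$ positive entries. Each of them is at most 1 and belongs to a raw eligible for an active final. Put $\lfloor2my'_r\rfloor$ copies of $r$ in $X$. Then $|X\cap E_i|\ge2m-m$ for active $i$. ■

For nonempty $Z\subseteq X$, let $\mu(Z)$ be the least cost of a raw in $Z$. A family of nonempty subsets of $X$ is *$\varphi$-sparse* if, for every integer $h\ge1$,

$$\sum_{Z:\,|Z|\le h}\mu(Z)\le\varphi h^2c(X),$$

where equal members are counted only once.

LEMMA 3: *Suppose that each active final has a set $Z_i\subseteq X\cap E_i$ with $|Z_i|\ge k$, and that these sets form a $\varphi$-sparse family, $\varphi\ge2$. Let $0<\varepsilon\le1/2$ be rational, and let $k'$ be an integer with $2k'\le k$ and $\varepsilon^2k'\ge8\ln(\varphi k)$. In polynomial time, one can open raws of some total cost $C$ and obtain a pool $X'\subseteq X$ of depth $k'$ such that*

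$$C+\frac{c(X')}{k'}\le\Big(\frac1{1-\varepsilon}+\frac1k\Big)\frac{c(X)}k.$$

*Proof:* Keep each element of $X$ independently with probability $k'/((1-\varepsilon)k)$. For each distinct set $Z_i$ that retains fewer than $k'$ elements, open its cheapest raw. This leaves a pool of depth $k'$.

By Chernoff's bound, a set with at least $ak$ elements, $a\ge1$, needs this repair with probability at most $e^{-\varepsilon^2ak'/2}\le(\varphi k)^{-4a}$. Therefore

$$\mathbb E\,C\le\sum_{a\ge1}\varphi(a+1)^2k^2c(X)(\varphi k)^{-4a}\le c(X)/k^2.$$

So the inequality holds in expectation. Conditional expectations of its left-hand side require only binomial tails. We can thus decide the elements one at a time without increasing that expectation. ■

A *chart* is a subset $G\subseteq X$ with three real coordinates attached to each element. A *trace* of the chart is a nonempty subset of $G$ defined by a lower bound on each coordinate. The unweighted count in the next lemma is a standard bound of Clarkson–Shor type [8].

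LEMMA 4: *For every chart $G$ and $0<\kappa\le\infty$, the traces $Z$ with $|Z|\le h$ and $\mu(Z)\le\kappa$ satisfy*

$$\sum_Z\mu(Z)\le2h^2\sum_{r\in G}\min(c_r,\kappa).$$

*Proof:* We first show that at most $2h^2|G|$ traces have at most $h$ elements. Break ties by a small perturbation; this destroys no trace. In such a trace $Z$, let $a$ have the least first coordinate and $p$ the least third coordinate. The traces with given $(a,p)$ are nested, so there are at most $h$ of them.

If $a_2<p_2$, then $p$ is among the $h$ elements of $\{q:q_1\ge a_1,\ q_2\ge a_2\}$ with largest third coordinate, since those with $q_3\ge p_3$ all lie in $Z$. If $a_2\ge p_2$, then likewise $a$ is among the $h$ elements of $\{q:q_2\ge p_2,\ q_3\ge p_3\}$ with largest first coordinate. Hence there are at most $2h|G|$ pairs $(a,p)$.

A trace with $\mu(Z)>u$ is also a trace of $\{r\in G:c_r>u\}$. Apply the count to this chart and integrate over $0<u<\kappa$. ■

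The next two lemmas concern $d=3$ and a pool $X$ of depth $k$ contained in the pool of Lemma 2. For an active final $i$ and a raw $r$, write

$$e_l=\log(W_{rl}/w_{il}),\qquad \gamma_r=\log c_r,\qquad s_{ir}=\log(b_ic_r/\theta_i).$$

Then $r\in E_i$ if and only if

$$e_1,e_2,e_3\ge0\quad\text{and}\quad e_1+e_2+e_3\ge s_{ir}.\tag{2}$$

We call the last inequality the *price condition*. It is equivalent to a lower bound on $\operatorname{vol}(r)/c_r$ that depends only on $i$. By (1), $s_{ir}>1$ for $r\in E_i$, and $s_{ir}\le\log(4mN)$ for $r\in X$. All comparisons of logarithms below reduce to comparisons of rationals of polynomial length.

LEMMA 5: *Let $L\ge2$. For the active finals with $s_{ir}\le L$ for all $r\in X$, one can find an $O(\log L)$-sparse family of sets $Z_i\subseteq X\cap E_i$ with $|Z_i|\ge k/6$.*

*Proof:* By (2), each $r\in X\cap E_i$ has $e_l\ge s_{ir}/3$ for some $l$. So there are an index, say $l=1$, and a set $Y\subseteq X\cap E_i$ with $|Y|\ge k/6$, such that one of the two cases below holds throughout $Y$. Let $o$ be a cheapest element of $Y$ and put $g=\lfloor\gamma_o\rfloor$.

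*Case 1: $e_1\ge s_{ir}$.* Use the chart

$$G=\{r\in X:\gamma_r\ge g\}$$

with coordinates $(W_{r1}/c_r,\,W_{r2},\,W_{r3})$. The conditions $e_1\ge s_{ir}$, $e_2\ge0$, $e_3\ge0$ define a trace $Z_i\supseteq Y$. On $G$ we have $s_{ir}>s_{io}-1>0$, so $Z_i\subseteq E_i$ by (2).

*Case 2: $s_{ir}/3\le e_1<s_{ir}$.* Let $\sigma$ be the integer power of 2 with $\sigma\le s_{io}/3<2\sigma$. Then $1/4\le\sigma\le L$. Let $a$ be the least multiple of $\sigma$ with $a\ge\log w_{i1}$. Use the chart

$$G=\{r\in X:\ \gamma_r\ge g,\ \ 0\le\log W_{r1}-a\le6\sigma+\gamma_r-g\}$$

with coordinates $(W_{r2},\,W_{r3},\,\operatorname{vol}(r)/c_r)$. For $r\in Y$,

$$\sigma\le s_{ir}/3\le e_1<s_{ir}=s_{io}+\gamma_r-\gamma_o<6\sigma+\gamma_r-g,$$

so $Y\subseteq G$. The price condition and $e_2,e_3\ge0$ define a trace $Z_i\supseteq Y$. Since $e_1\ge0$ on $G$, again $Z_i\subseteq E_i$.

In both cases $\mu(Z_i)\le2^{g+1}$. The chart depends on $i$ only through $(l,g)$ or $(l,g,\sigma,a)$. Fix $r\in X$ and $g\le\gamma_r$. There are $O(\log L)$ values of $\sigma$. For each $l$ and $\sigma$, at most $7+4(\gamma_r-g)$ values of $a$ give a chart containing $r$. Apply Lemma 4 to each chart with $\kappa=2^{g+1}$. The total contribution of $r$ is at most

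$$O(h^2\log L)\sum_{g\le\gamma_r}2^g(1+\gamma_r-g)=O(h^2\log L)\,c_r.\qquad■$$

LEMMA 6: *For all active finals, one can find an $O(\log^2 2m)$-sparse family of sets $Z_i\subseteq X\cap E_i$ with $|Z_i|\ge k/2048$.*

*Proof:* Put $K=\log2m$. Lemma 5 handles the finals with $s_{ir}\le7K$ for all $r\in X$. Let $i$ be any other active final and put $\eta=\frac16\min_{r\in X}s_{ir}$. By (1), $s_{ir}$ varies by at most $K$ over $X$. Hence $\eta>K$ and

$$6\eta\le s_{ir}\le7\eta\qquad(r\in X).$$

Classify the raws in $X\cap E_i$ by the three numbers $a_l=\min(7,\lfloor e_l/\eta\rfloor)$. Some class $Y$ has at least $k/512$ elements.

If $a_1+a_2+a_3\ge7$ for this class, let $Z_i=\{r\in X:e_l\ge a_l\eta\text{ for all }l\}$. Then $Y\subseteq Z_i\subseteq E_i$, and $Z_i$ is a trace of the chart $X$ whose coordinates are the three sides.

Otherwise the two smallest numbers, say $a_2$ and $a_3$, have sum at most 4. Then $Y$ is contained in the set $B\subseteq X$ defined by the price condition and

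$$0\le e_2\le(a_2+1)\eta,\qquad0\le e_3\le(a_3+1)\eta.$$

On $B$ we have $e_1\ge s_{ir}-6\eta\ge0$. Thus $B\subseteq E_i$.

We split $B$ as in Aronov, Ezra and Sharir [1]. Rank the at most $m$ values of each side. An interval of ranks is the union of a final segment of a dyadic block and an initial segment of a dyadic block. Introduce a chart for each choice of two sides, a dyadic block of ranks for each, and two signs. It consists of the raws whose ranks lie in these blocks. Its coordinates are the two signed sides and $\operatorname{vol}(r)/c_r$. Then $B$ is a union of at most four traces, and we let $Z_i$ be the largest.

Each raw lies in $O(K^2)$ of these charts. Lemma 4 with $\kappa=\infty$ completes the proof. ■

We can now specify Step 3. Let $k$ be the current depth, and let $\Psi$ be $c(X)/k$ plus the cost of the open raws. Initially $\Psi\le14F$.

Suppose $d\le2$; we may take $d=2$ by adding a unit side. The sets $Z_i=X\cap E_i$ are traces of the chart $X$ with coordinates $(W_{r1},W_{r2},\operatorname{vol}(r)/c_r)$. So they are 2-sparse for every pool. While $k$ exceeds a suitable constant, apply Lemma 3 with $k'=\lceil\sqrt k\rceil$ and $\varepsilon=1/\lfloor k^{1/8}\rfloor$. Each step multiplies $\Psi$ by at most $1+O(k^{-1/8})$ and at least halves $k$. The product of these factors is bounded, and we end with $k=O(1)$.

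Suppose $d\ge3$. Given a $\varphi$-sparse family with $|Z_i|\ge k/q$, where $q$ is a constant, a *coarse step* applies Lemma 3 with $\lceil k/q\rceil$ in place of $k$, $\varepsilon=1/2$ and $k'=\lceil32\ln(\varphi k)\rceil$. It does nothing if $\lceil k/q\rceil<2k'$. In either case the new depth is at most $k$ and is $O(\log(\varphi k))$, while $\Psi$ grows by a factor of at most $3q$.

The sets $X\cap E_i$ are trivially $2m$-sparse. So one coarse step gives depth $O(\log2m)$, which suffices for $d\ge4$. For $d=3$, a second step using Lemma 6 gives depth $O(\log\log(4+m))$. A third uses Lemma 5 with $L=\log(4mN)$. Since $m\le N$, the depth is then also $O(\log\log(4+\log N))$.

In every dimension we end with $1\le k=O(\rho_d)$ and $\Psi=O(F)$. After Step 4 the open raws cost at most $k\Psi$. By Lemma 1 and the definition of $E_i$, the solution costs at most

$$7^d\Big(k\Psi+\sum_i\theta_i\Big)=O(\rho_d)\,z_{LP}.\qquad■$$

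## 3. WORST-CASE INSTANCES FOR THE LINEAR RELAXATION

THEOREM 2: *For every $d$ and all $m\le N$, there is an instance with at most $m$ finals, total demand at most $N$ and unit costs for which $z^*=\Omega(\rho_d(m,N))\,z_{LP}$.*

*Proof of Theorem 2:* There is nothing to prove when $\rho_d$ is bounded. We use two problems on a given set of points and a given family of axis-parallel rectangles in the plane. The *covering problem* asks for the fewest rectangles covering all the points. The *hitting problem* asks for the fewest points meeting all the rectangles. We assume feasibility, and write $\tau$ for the optimum and $\tau^*$ for the value of the linear relaxation. In Lemmas 7 and 8, all coordinates lie in $\{1,\dots,n-1\}$ and the constructions take time polynomial in $m$ and $n$.

LEMMA 7: *For $d\ge4$, a covering problem with $m$ points yields an instance of $(P)$ with $m$ finals, unit costs and unit demands such that $z^*=\tau$ and $z_{LP}=\tau^*$.*

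*Proof:* Let $\Lambda=m+1$. The point $(p,q)$ becomes a final, and the rectangle $[p_1,p_2]\times[q_1,q_2]$ a raw, with respective sides

$$(\Lambda^{n-p},\Lambda^p,\Lambda^{n-q},\Lambda^q,1,\dots,1),\qquad m\cdot(\Lambda^{n-p_1},\Lambda^{p_2},\Lambda^{n-q_1},\Lambda^{q_2},1,\dots,1).$$

The final fits the raw exactly when the point lies in the rectangle. Each of its sides is then at most $1/m$ of the corresponding side of the raw. So all the finals that fit can be placed in a row in one copy. ■

In dimension three the sides can express only three of the four inequalities defining a rectangle. The demand expresses the fourth.

LEMMA 8: *For $d=3$, a hitting problem with $m\ge2$ rectangles yields an instance of $(P)$ with $m$ finals, unit costs and demands at most $m^{4n^2}$ such that $\tau\le z^*\le686\,\tau$ and $z_{LP}\le686\,\tau^*$.*

*Proof:* The point $(p,q)$ becomes a raw with sides

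$$\big(m^{4np},\ m^{2q},\ m^{4n(n-p)-4q}\big).$$

The rectangle $[p_1,p_2]\times[q_1,q_2]$ becomes a final with sides and demand

$$\big(m^{4np_1},\ m^{2q_1},\ m^{4n(n-p_2-1)}\big),\qquad b=m^{4n(p_2-p_1+1)-2q_1-2q_2-1}.$$

All exponents are nonnegative. The final fits the raw exactly when $p_1\le p\le p_2$ and $q\ge q_1$. Its load is $m^{2(q-q_2)-1}$. This is at most $1/m$ if $q\le q_2$, and at least $m$ otherwise.

If the raws used by a solution miss some rectangle, the corresponding final alone requires at least $m\ge\tau$ copies of raws. Otherwise they form a hitting set. Hence $z^*\ge\tau$.

Conversely, the finals whose rectangles contain a given point have total load at most 1 on its raw. By Lemma 1 their entire demands can be cut from $2\cdot7^3=686$ copies. Use these patterns with the weight that the point has in an integer or fractional hitting set. ■

Pach and Tardos [16, Lemma 3.1] proved that, for all large $\nu$, there is a set of $\nu$ points such that more than $\nu/2$ of them are needed to meet all rectangles containing at least $h=\lceil(\log\log\nu)/5\rceil$ of the points. For these rectangles $\tau^*\le\nu/h$. Replace coordinates by ranks, so that at most $\nu^4$ rectangles remain. Lemma 8 gives a gap $\Omega(\log\log\nu)$, with total demand $2^{O(\nu^2\log\nu)}\le2^{\nu^4}$. Taking $\nu=\lfloor\min(m,\log N)^{1/4}\rfloor$ proves the theorem for $d=3$.

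The patterns in Lemma 8 remain valid if each piece is declared to be a separate final. So the gap $\Omega(\log\log\log m)$ already occurs with unit demands.

For $d\ge4$ we use a binary version of another construction in [16]. For $x,y\in\{0,1\}^T$, the point $(x,y)$ has abscissa $x_1\dots x_T$ and ordinate $y_T\dots y_1$, read as binary numbers. A *rectangle of level $t$* is obtained by prescribing $x_1,\dots,x_t$ and $y_t,\dots,y_T$, with $x_t=y_t$. Each of the $T$ levels has $2^T$ rectangles. Let $D(x,y)=\{t:x_t\ne y_t\}$. The point $(x,y)$ lies in one rectangle of each level $t\notin D(x,y)$, and in no other.

LEMMA 9: *For every set $S$ of these rectangles there is a bijection $y\mapsto x$ of $\{0,1\}^T$ such that $S$ covers none of the $2^T$ points $(x,y)$, and the sum of $|D(x,y)|$ over these points is at most $2|S|$.*

*Proof:* Rewrite $y$ into $x$ from left to right. Before step $t$ the word is $x_1\dots x_{t-1}y_t\dots y_T$. Two rectangles of level $t$ prescribe its bits other than the $t$-th. Flip bit $t$ exactly when one of them is in $S$. This decision ignores bit $t$, so each step is a bijection. The resulting point lies in no rectangle of $S$, and each member of $S$ causes at most two flips. ■

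Now take the points with $|D(x,y)|\le T/2$. There are at most $4^T$ of them. Weight $2/T$ on every rectangle shows that $\tau^*\le2^{T+1}$. If $S$ is a cover, the points of Lemma 9 all have $|D(x,y)|>T/2$, so $|S|>T2^T/4$. Lemma 7 with $T=\lfloor\frac12\log m\rfloor$ completes the proof. ■

## 4. LOWER BOUNDS FOR ARBITRARY ALGORITHMS

THEOREM 3: *There is a constant $\delta>0$ for which the following hold, even with unit costs.*

*(a) For $d\ge4$ and unit demands, no deterministic polynomial algorithm has ratio $\delta\log m/\log\log m$ for all large $m$, unless $NP\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*(b) For $d=3$ and arbitrary demands, no polynomial algorithm has ratio $\delta\log\log m$ for all large $m$, unless $NP\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$.*

Both parts start from Label Cover, in the form given by the PCP theorem [2] and Raz's theorem [19] (*see* Feige [12]). There is a constant $c_0>0$ such that, for each $\ell\ge1$, a formula of length $n$ can be transformed in time $n^{O(\ell)}$ into the following data: a $15^\ell$-regular bipartite graph with vertex set $V$, a label set $\Sigma$ of size $7^\ell$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, with $u$ on the left. A labelling $(\sigma_v)$ satisfies $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise none satisfies more than a fraction $2^{-c_0\ell}$. (The usual graph has degrees $3^\ell$ and $5^\ell$. Copying vertices makes it regular without changing the optimum.)

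We use the following consequence.

(L) *Let the formula be unsatisfiable and $2^{c_0\ell}>2s^2$. Give each vertex a list of labels. Suppose that every edge whose two lists have size at most $s$ is satisfied by some pair from these lists. Then at least $|V|/4$ lists have size greater than $s$.*

Indeed, otherwise at least half the edges have two short lists, and random labels from the lists satisfy an expected fraction at least $1/(2s^2)$.

*Proof of Theorem 3(a):* Put $T=\lceil\log n\log\log n\rceil$. Choose $\ell=O(\log T)$ so that (L) applies with $s=T+1$, and let $h=\lceil\log|\Sigma|\rceil=O(\log T)$.

We encode the labels by a disperser, a device used for gap amplification by Umans [20]. We want sets $K(\sigma)\subseteq\{1,\dots,T\}$ of size at most $h$ such that every set $C$ with $|C|\le T/2$ contains $K(\sigma)$ for at most $T+1$ labels.

Choose these sets one at a time. Let $n(C)$ be the number chosen so far that lie in $C$, and consider $\sum_{|C|\le T/2}2^{n(C)}$. A new set formed by $h$ independent uniform elements multiplies this sum by at most $1+2^{-h}$ in expectation. Exhaustive search finds a set that does as well. The final sum is at most $e2^T$, so $n(C)\le T+1$.

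Call a pair $(C,C')$ *good* for the edge $uv$ if $K(\sigma)\subseteq C$ and $K(\pi_{uv}(\sigma))\subseteq C'$ for some $\sigma$.

Identify each side of the graph with a cyclic group $\Gamma$. For $\xi,\xi',\eta,\eta'\in\Gamma$ and $x,x',y,y'\in\{0,1\}^T$, consider the point whose abscissa and ordinate are the lexicographic ranks of

$$(\xi,\,x_1,\dots,x_T,\,\xi',\,x'_1,\dots,x'_T)\quad\text{and}\quad(\eta',\,y'_T,\dots,y'_1,\,\eta,\,y_T,\dots,y_1).$$

This point is to be covered if the left vertex $u=\xi+\eta$ and the right vertex $v=\xi'+\eta'$ are adjacent and $(D(x,y),D(x',y'))$ is not good for $uv$. There are two kinds of rectangles.

- A *left rectangle* prescribes $\xi,\eta,\eta',y'$ and a rectangle of level $t$ for $(x,y)$. Its colour is $(u,t)$.
- A *right rectangle* prescribes $\xi,x,\xi',\eta'$ and a rectangle of level $t$ for $(x',y')$. Its colour is $(v,t)$.

Each prescribes a prefix of both coordinate words, so it is indeed a rectangle. Each colour has $M=|\Gamma|^24^T$ rectangles.

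Suppose that $(\sigma_v)$ satisfies all edges. Take all rectangles of the colours $(v,t)$ with $v\in V$ and $t\in K(\sigma_v)$. A point to be covered has $K(\sigma_u)\not\subseteq D(x,y)$ or $K(\sigma_v)\not\subseteq D(x',y')$, so it lies in one of them. Hence $\tau\le h|V|M$.

Now let the formula be unsatisfiable and let $S$ be a cover. For each $(\xi,\eta,\eta',y')$, apply Lemma 9 to the left rectangles of $S$ with these entries. For each $(\xi,x,\xi',\eta')$, do the same with the right rectangles. Fix one of the $M$ tuples $\omega=(\xi,x,\eta',y')$.

- For a left vertex $u$, put $\eta=u-\xi$. Let $y$ be the partner of $x$ in the bijection for $(\xi,\eta,\eta',y')$, and set $C_u=D(x,y)$.
- For a right vertex $v$, put $\xi'=v-\eta'$. Let $x'$ be the partner of $y'$ in the bijection for $(\xi,x,\xi',\eta')$, and set $C_v=D(x',y')$.

For any edge $uv$, these entries together describe a point not covered by $S$. So $(C_u,C_v)$ is good. Apply (L) to the lists $\{\sigma:K(\sigma)\subseteq C_v\}$. At least $|V|/4$ of the sets $C_v$ have size above $T/2$, whence $\sum_{v\in V}|C_v|\ge T|V|/8$. By Lemma 9, these sums add up to at most $2|S|$ over all $\omega$. Therefore $\tau\ge T|V|M/16$.

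The two cases differ by a factor $T/(16h)=\Omega(T/\log T)$. The construction, followed by Lemma 7, takes time $2^{O(T)}=n^{O(\log\log n)}$. In particular $\log m=O(T)$, and (a) follows. ■

*Proof of Theorem 3(b):* We first transfer hitting sets of hypergraphs to the plane. Exposing random digits of the abscissa in stages, followed by a union bound over all subsets, goes back to Chen, Pach, Szegedy and Tardos [7].

LEMMA 10: *Let $\mathcal H$ be a hypergraph with $\nu$ vertices, nonempty edges, and degrees and edge sizes at most $\Delta$. Let $\tau_0$ be the least size of a vertex set meeting all edges, and let $0<\varepsilon<1$. There is a randomized construction of a hitting problem for rectangles such that $\tau\le\tau_0M$ always, and $\tau\ge(\tau_0-\varepsilon\nu)M$ with probability at least $1-e^{-\nu M}$. Here $M=Q^T$, where $Q$ is polynomial in $\nu\Delta/\varepsilon$ and $T$ is polynomial in $\Delta/\varepsilon$. The time and the coordinates are polynomial in $M$.*

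*Proof:* Split the edges greedily into $\chi=\Delta^2$ matchings. Set

$$R=\lceil(4\chi/\varepsilon)^2\rceil,\quad L=2\chi R,\quad Q=\lceil4\Delta(\Delta^2+\nu)/\varepsilon\rceil,\quad J=\lceil1024\Delta^2L^3/\varepsilon^2\rceil,\quad T=JL.$$

We perform $T$ steps, grouped in $J$ phases. A phase consists of $R$ rounds of $2\chi$ steps. Each step has a partition of the vertices into classes. In an odd step all classes are singletons. In step $2j$ of a round, the classes are the edges of the $j$-th matching and the remaining singletons.

For each vertex $v$ and each position $z\in\{0,\dots,Q-1\}^T$, start with one point of colour $v$ at $z$. In step $t$, choose an independent uniform permutation for each class and each line of positions in direction $t$. Apply it to the $t$-th coordinate of the points on that line whose colours lie in the class. Every position always holds exactly one point of each colour.

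A point with initial position $y$ and final position $x$ is placed in the plane at abscissa $x_1\dots x_T$ and ordinate $y_T\dots y_1$, read in base $Q$.

For an even step $t$, an edge $e$ of its matching and a position $z$, the *team* $(t,e,z)$ consists of the points with colours in $e$ that are at $z$ just before step $t$. They share the digits $x_1,\dots,x_t,y_t,\dots,y_T$. These digits define a rectangle, and we include all such rectangles. The rectangle contains exactly the points that leave $z$ in step $t$ with the same destination as the team. Call the team *pure* if no other class has that destination. A team is impure with probability at most $\nu/Q$.

The points whose colours lie in a hitting set of $\mathcal H$ meet all rectangles. Thus $\tau\le\tau_0M$.

Fix a set $S$ of at most $(\tau_0-\varepsilon\nu)M$ points, identified by colour and initial position. Fix a phase and condition on the preceding ones. Let $Y$ be the number of pure teams of this phase that are disjoint from $S$. If $Y>0$, then $S$ is not a hitting set. We show first that $\mathbb EY\ge\varepsilon\nu M/2$.

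Number the steps of the phase, and their coordinates, from 1 to $L$. Let $f_v^0(z)$ be 1 if the point of colour $v$ at $z$ at the start of the phase is in $S$, and 0 otherwise. Let $f_v^t$ be the average of $f_v^0$ over coordinates $1,\dots,t$. Tracing its route backwards, we see that the point of colour $v$ at $z$ after step $t$ lies in $S$ with probability $f^t_v(z)$.

Trace a team $(t,e,z)$ backwards. In the odd step $t-1$, its members receive independent uniform values of coordinate $t-1$. These are distinct except with probability at most $\Delta^2/Q$. When they are distinct, the members lie on different lines in all earlier steps, so their earlier routes are independent. The team is therefore pure and disjoint from $S$ with probability at least

$$\prod_{v\in e}\big(1-f_v^{t-1}(z)\big)-\frac{\Delta^2+\nu}Q.\tag{3}$$

For uniform $z$, the functions $f_v^t$ are orthogonal projections of $f_v^0$ onto decreasing subspaces. Their increments are orthogonal, with squared norms adding up to at most 1. So some round, with steps $a+1,\dots,a+2\chi$, satisfies

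$$\sum_v\mathbb E_z\big(f_v^a-f_v^{a+2\chi}\big)^2\le\nu/R.$$

By orthogonality and the Cauchy–Schwarz inequality,

$$\sum_v\mathbb E_z|f_v^a-f_v^t|\le\nu/\sqrt R\qquad(a\le t\le a+2\chi).\tag{4}$$

For fixed $z$, select each vertex $v$ independently with probability $f_v^a(z)$, and add one vertex from each edge that is missed. This gives a hitting set of $\mathcal H$. Averaging over $z$,

$$\mathbb E_z\sum_e\prod_{v\in e}\big(1-f_v^a(z)\big)\ge\tau_0-|S|/M\ge\varepsilon\nu.$$

Sum (3) over the teams of this round, and use (4) once for each matching. As there are at most $\nu\Delta$ edges,

$$\frac{\mathbb EY}M\ge\varepsilon\nu-\frac{\chi\nu}{\sqrt R}-\frac{\nu\Delta(\Delta^2+\nu)}Q\ge\frac{\varepsilon\nu}2.$$

Now exchange two values of one permutation. At most $2\Delta$ points exchange their later routes, which alters at most $2\Delta$ teams per step. Purity depends only on the permutations of the step concerned. It can change only at two positions of one step, for at most three teams at each. So $Y$ changes by at most $2\Delta L+6\le8\Delta L$.

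Expose the at most $L\nu M$ entries of the permutations of the phase one by one. Two choices for the next entry can be coupled by one exchange. Hence the martingale differences are at most $8\Delta L$ in absolute value, and Azuma's inequality gives

$$\Pr(Y=0)\le\exp\Big(-\frac{\varepsilon^2\nu M}{512\Delta^2L^3}\Big).$$

This holds whatever happened in earlier phases. So $S$ is a hitting set with probability at most $e^{-2\nu M}$. There are at most $2^{\nu M}$ sets $S$. ■

We obtain $\mathcal H$ from the reduction of Lund and Yannakakis [15]. Put $g=\lceil\log\log n\rceil$ and choose $\ell=O(\log g)$ so that (L) applies with $s=g$.

Let $\mathcal B$ be a family of $2^{O(g)}$ uniform random subsets of $\Sigma$. With probability at least $0.99$, for all disjoint $C,C'\subseteq\Sigma$ of size at most $g$, some $B\in\mathcal B$ avoids $C$ and contains $C'$. Indeed, there are at most $(|\Sigma|+1)^{2g}$ pairs, and one random set serves a given pair with probability at least $4^{-g}$.

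The vertex set of $\mathcal H$ is $V\times\Sigma$. For each edge $uv$ and each $B\in\mathcal B$, it has the edge

$$\{(u,\sigma):\pi_{uv}(\sigma)\in B\}\cup\{(v,\sigma):\sigma\notin B\}.$$

We may take $\Delta=2^{O(g)}$. A labelling that satisfies all edges gives $\tau_0\le|V|$. Conversely, a hitting set defines a list at each vertex, and by the choice of $\mathcal B$ these lists meet the condition in (L). So $\tau_0\ge g|V|/4$ if the formula is unsatisfiable.

Apply Lemma 10 with $\varepsilon=1/|\Sigma|$, and then Lemma 8. A satisfiable formula gives $z^*\le686|V|M$. An unsatisfiable one gives $z^*\ge(g/4-1)|V|M$ with probability at least $0.9$. Here $\Delta/\varepsilon=(\log n)^{O(1)}$, so the whole construction takes time $n^{\operatorname{polylog}n}$. In particular $\log\log m=O(g)$, and (b) follows. ■

These bounds leave two questions open. For $d\ge4$, a factor $\log\log m$ separates Theorem 3(a) from Theorem 1. For $d=3$ with unit demands, we have shown that the order $\log\log\log m$ is optimal relative to $z_{LP}$, but not that it is optimal for all algorithms.

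## 5. APPLICATIONS

We first return to greedy column generation. The subproblem in [9] asks for a pattern of least cost per piece still required. For each raw, take the required pieces that fit, in order of increasing volume, as long as their total volume does not exceed that of the raw. No pattern of this raw contains more required pieces. Lemma 1 distributes them over at most $2\cdot7^d$ copies, and we keep the fullest. The best result over all raws solves the subproblem within $\alpha=2\cdot7^d$.

The algorithm of [9] therefore has ratio $O(\log N)$. For $d\ge4$ and unit demands, Theorem 3(a) shows, under its complexity assumption, that this guarantee cannot be improved by more than a factor $O(\log\log m)$. For $d\le3$, Theorem 1 replaces it by $O(1)$ or $O(\log\log\log N)$.

Theorems 1 to 3 also hold when only guillotine cuts are allowed, because all the patterns we construct are of this kind. They hold as well when the axes of a piece may be permuted. For Theorem 1, sort the sides of every box: a final fits a raw in some orientation exactly when it fits in the sorted one. For the lower bounds, multiply the $l$-th side of every box by $\Lambda^l$, where $\Lambda$ exceeds all sides. Then only the original orientation can fit.

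Finally, consider *vector packing*, where a pattern of raw $r$ is any integer vector $a$ with $0\le a\le b$ and $\sum_i a_iw_{il}\le W_{rl}$ for all $l$. This is the problem of [17] with one incarnation per item. Here the intermediate regime disappears.

THEOREM 4: *For $d\le3$, vector packing with arbitrary raws, costs and demands has a deterministic polynomial algorithm of constant ratio. For $d\ge4$, the conclusion of Theorem 3(a) holds.*

*Proof:* Lemma 7 applies unchanged, which proves the second statement.

For the first, we may take $d=3$ by repeating a coordinate. Redefine $\lambda_{ir}=b_i\max_l w_{il}/W_{rl}$. Next Fit on the sizes $\max_l w_{il}/W_{rl}$ replaces Lemma 1. These sizes add up to at most 3 in any pattern, so Lemma 2 holds with $F\le4z_{LP}$.

For an active final, let $Z_i=X\cap E_i$ and $g=\lfloor\log\mu(Z_i)\rfloor$. By (1), $2^g>\theta_i$. Use the chart $\{r\in X:c_r\ge2^g\}$ with coordinates $W_{rl}/c_r$. The inequality $c_r\lambda_{ir}\le\theta_i$ says that $W_{rl}/c_r\ge b_iw_{il}/\theta_i$ for all $l$. On this chart it also implies that $i$ fits $r$. Hence $Z_i$ is a trace.

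Apply Lemma 4 with $\kappa=2^{g+1}$ and sum over $g$. This shows that the sets $Z_i$ are $O(1)$-sparse for every pool. The thinning used for $d\le2$ in Theorem 1 now gives a constant ratio. ■

## REFERENCES

1. B. Aronov, E. Ezra, M. Sharir, Small-size ε-nets for axis-parallel rectangles and boxes, *SIAM Journal on Computing*, 2010, *39*, p. 3248-3282.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, 1998, *45*, p. 501-555.
3. N. Bansal, K. Pruhs, The geometry of scheduling, *SIAM Journal on Computing*, 2014, *43*, p. 1684-1698.
4. A. Caprara, Packing d-dimensional bins in d stages, *Mathematics of Operations Research*, 2008, *33*, p. 203-215.
5. T. M. Chan, E. Grant, Exact algorithms and APX-hardness results for geometric packing and covering problems, *Computational Geometry*, 2014, *47*, p. 112-124.
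6. T. M. Chan, E. Grant, J. Könemann, M. Sharpe, *Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling*, In Proc. SODA, 2012, p. 1576-1585.
7. X. Chen, J. Pach, M. Szegedy, G. Tardos, Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles, *Random Structures and Algorithms*, 2009, *34*, p. 11-23.
8. K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry*, 1989, *4*, p. 387-421.
9. Y. Crama, J. van de Klundert, Approximation algorithms for integer covering problems via greedy column generation, *RAIRO Recherche opérationnelle*, 1994, *28*, p. 283-302.
10. K. Elbassioni, R. Gajjala, S. Ray, *Tight approximation thresholds for geometric stabbing*, arXiv:2607.28062, 2026.
11. L. Epstein, A. Levin, An APTAS for generalized cost variable-sized bin packing, *SIAM Journal on Computing*, 2008, *38*, p. 411-428.
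12. U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM*, 1998, *45*, p. 634-652.
13. P. C. Gilmore, R. E. Gomory, Multistage cutting stock problems of two and more dimensions, *Operations Research*, 1965, *13*, p. 94-120.
14. J.-H. Lin, J. S. Vitter, *ε-approximations with minimum packing constraint violation*, In Proc. STOC, 1992, p. 771-782.
15. C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, *Journal of the ACM*, 1994, *41*, p. 960-981.
16. J. Pach, G. Tardos, Tight lower bounds for the size of epsilon-nets, *Journal of the American Mathematical Society*, 2013, *26*, p. 645-658 (numbering as in arXiv:1012.1240).
17. B. Patt-Shamir, D. Rawitz, Vector bin packing with multiple-choice, *Discrete Applied Mathematics*, 2012, *160*, p. 1591-1600.
18. D. Pisinger, M. Sigurd, The two-dimensional bin packing problem with variable bin sizes and costs, *Discrete Optimization*, 2005, *2*, p. 154-167.
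19. R. Raz, A parallel repetition theorem, *SIAM Journal on Computing*, 1998, *27*, p. 763-803.
20. C. Umans, *Hardness of approximating $\Sigma_2^p$ minimization problems*, In Proc. FOCS, 1999, p. 465-474.
21. K. Varadarajan, *Weighted geometric set cover via quasi-uniform sampling*, In Proc. STOC, 2010, p. 641-648.
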